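\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs,enumitem,hyperref}
\setlist{nosep}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem*{MainTheorem}{Minimax Trajectory Policy Gradient Theorem}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\gJ}{\nabla\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Eqn}[1]{Eqn.~(\ref{#1})}

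\title{The Price of Response-Level Rewards for Online Reinforcement Learning in LLMs: A Minimax Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much is lost when reinforcement learning for large language models (LLMs) observes one reward per response instead of one per token. The Trajectory Policy Gradient Theorem of He, Xia, Zhou and Wei shows that the token-level policy gradient can still be estimated without bias. It does not bound the variance. For responses of length $T$, standard response-level estimators can need a factor of order $T$ more samples than an estimator with token-level rewards or an exact critic.

We determine the smallest possible factor, which we call the \emph{price} of response-level rewards. Our \emph{Minimax Trajectory Policy Gradient Theorem} gives a formula for the price of every policy, optimal over all adaptive unbiased estimators up to a term that vanishes for large prompt sets. If token scores have norm at most one, the price is at most the harmonic number $H_T=1+\frac12+\dots+\frac1T$, and this is sharp, including the constant. For binary rewards the worst-case price falls to $\Theta(\log\log T)$, and it is $O(1)$ when the scores along a response are orthogonal. We also give \textbf{Fo}rked \textbf{P}olicy \textbf{G}radient (\textbf{FoPG}), a critic-free algorithm that attains $H_T$ with two rollouts per sample.
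\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is a standard stage in the training of large language models (LLMs). The model takes thousands of actions in one response, while the reward model or verifier usually scores only the finished text. Existing methods deal with this mismatch in two ways.

The first group works directly with the response-level reward. It includes GRPO~\cite{grpo}, RLOO~\cite{rloo} and ReMax~\cite{remax}. The second group supplies a signal at intermediate tokens, through a learned critic~\cite{ppo}, a process reward model~\cite{lightman,prime}, or extra rollouts from intermediate states~\cite{vineppo}.

He, Xia, Zhou and Wei~\cite{he} connected the two groups. Their Trajectory Policy Gradient Theorem says that, if the response-level reward is the discounted sum of unknown token-level rewards, then it suffices for an unbiased estimate of the token-level policy gradient. However, training cost depends on the variance per sample, which their theorem leaves open.

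Later work optimizes the variance within particular families of estimators. Zhou et al.~\cite{ustat} show that a GRPO-type estimator asymptotically matches an oracle that knows the value of the prompt. Li et al.~\cite{otb} optimize baselines that depend on the prompt and the position. Khomich et al.~\cite{epig} optimize the allocation of rollouts to given edges of a tree. These results do not say how close an arbitrary response-level method can come to token-level feedback. Indeed, the first two families lose a factor of at least $T-1$ on a simple binary reward (Section~\ref{sec:survey}).

We answer this question. Our contributions are as follows.

\textbf{Minimax Trajectory Policy Gradient Theorem:}
We add the optimal variance guarantee to the unbiasedness statement of~\cite{he}. The benchmark is the sum of the per-token second moments of the token-level estimator with the best prefix-dependent baseline. For every policy we compute the factor by which response-level estimation must exceed this benchmark. For scores of unit norm it is $H_T\approx\ln T$. For binary rewards the worst-case factor is $\Theta(\log\log T)$. To our knowledge, neither the upper nor the lower bounds were known.

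\textbf{Theoretical analysis of RL methods:}
RLOO, ReMax and TRePO with rollouts at every position all have price $\Omega(T)$. We also find the price of matching GAE$(\lambda)$ with an exact critic, which grows from $H_T$ at $\lambda=1$ to $T$ at $\lambda=0$.

\textbf{An optimal critic-free algorithm:}
FoPG forks a response once, at a random position, and weights the score of token $t$ by $1/t$. With an explicit adjustment of the sampling probabilities, it attains the price $H_T$ for all rewards simultaneously.

\section{A Review of RL Basics in LLMs}

\subsection{Problem Formulation}

A prompt $w_0$ is drawn from a distribution $p$ on a finite set, and $\pmax=\max_x p(x)$. The policy $\pi_\theta$ then generates tokens $w_1,\dots,w_T$ from a finite vocabulary. Shorter responses are padded with deterministic tokens. We fix $\theta\in\mathbb R^d$, assume that $\pi_\theta$ is differentiable with locally constant support, and consider only trajectories $\W=w_0w_1\cdots w_T$ of positive probability.

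Let $\F_t$ be generated by the prefix $\W_{0,t}$, and write $\E_t=\E[\,\cdot\mid\F_t]$. A sequence is \emph{predictable} if its $t$-th term is $\F_{t-1}$-measurable. The token scores and their partial sums are
\[
g_t=\nabla\log\pi_\theta(w_t\mid\W_{0,t-1}),\qquad S_t=g_1+\dots+g_t .
\]
Since $\E_{t-1}g_t=0$, the sequence $S_t$ is a martingale.

The unknown token-level reward $r_t$ is a function of $\W_{0,t}$. As in~\cite{he}, the response-level reward is $R=\sum_t\gamma^{t-1}r_t$, where $\gamma\in(0,1]$. Every real function of $\W$ has this form. The objective is $\mathcal J=\E R$, and
\begin{equation}\label{eq:pg}
\gJ=\E[R\,S_T].
\end{equation}

\subsection{Policy Gradient Methods}

If token-level rewards are observed, we can form $G_t=\sum_{k\ge t}\gamma^{k-1}r_k$. For any predictable baseline $c_t$, the estimator
\begin{equation}\label{eq:token}
\sum_{t=1}^T (G_t-c_t)\,g_t
\end{equation}
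is unbiased~\cite{williams,greensmith}. As in the baseline analysis of~\cite{he}, we measure its noise one token at a time. The measure is $\sum_t\E[\omega_t(G_t-c_t)^2]$, where the \emph{weight} $\omega_t\ge0$ is $\F_t$-measurable and does not depend on the rewards. We set $Q_t=\omega_1+\dots+\omega_t$ and $Q_0=0$, and require only that $g_t=0$ whenever $Q_t=0$.

The choice $\omega_t=\|g_t\|^2$ gives exactly the sum of the second moments of the terms of \Eqn{eq:token}. The choice $\omega_t\equiv1$ gives the usual bound on that sum when $\|g_t\|\le1$. Any uniform bound on the scores reduces to this case by rescaling $\theta$.

\section{Minimax Trajectory Policy Gradient Theorem and FoPG}

This section first develops the theory and then describes the algorithm. Table~\ref{tab:symbols} collects the notation. The variance of a random vector is the trace of its covariance matrix.

\begin{table}[h]
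\centering
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$g_t$, $S_t$ & Score of token $t$, and the sum of the first $t$ scores.\\
$R$, $G_t$ & Response-level reward, and the unobserved reward-to-go.\\
$\omega_t$, $Q_t$ & Weight of token $t$, and the sum of the first $t$ weights.\\
$\mu_t$ & Law of a \emph{fork} $(\W,\W')$: one on-policy prefix $\W_{0,t-1}$\\
 & with two independent on-policy continuations.\\
$f$, $f'$ & The values $f(\W)$ and $f(\W')$ of a function on a fork.\\
$B(R)$ & Token-level benchmark (Lemma~\ref{lem:bench}).\\
$Y$, $P$ & Potential of the policy, and its energy (Lemma~\ref{lem:potential}).\\
$H_T$ & The harmonic number $\sum_{t\le T}1/t$.\\
\bottomrule
\end{tabular}
\caption{Notation for this section.}
\label{tab:symbols}
\end{table}

\subsection{Main theory}

For real functions $f,h$ of the trajectory, define
\[
b_t(f)=\frac{\E_{t-1}[\omega_tf]}{\E_{t-1}\omega_t},\qquad
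\Lop f=\sum_t\omega_t\big(f-b_t(f)\big),\qquad
d\nu_t=\frac{\omega_t\omega_t'}{2\,\E_{t-1}\omega_t}\,d\mu_t ,
\]
with $0/0=0$. Let $B(f,h)=\sum_t\E\big[\omega_t(f-b_t(f))(h-b_t(h))\big]$ and $B(f)=B(f,f)$.

\begin{Lemma}\label{lem:bench}
For all token-level rewards whose discounted sum is $R$,
\begin{equation}\label{eq:bench}
B(R)=\min_{(c_t)\ \mathrm{predictable}}\ \sum_t\E\big[\omega_t(G_t-c_t)^2\big].
\end{equation}
Moreover, for all $f$ and $h$,
\begin{equation}\label{eq:form}
B(f,h)=\E[f\,\Lop h]=\sum_t\int(f-f')(h-h')\,d\nu_t .
\end{equation}
\end{Lemma}

\begin{proof}
The difference $R-G_t$ is predictable, and $b_t(R)$ minimizes $\E_{t-1}[\omega_t(R-b)^2]$ over $b$. This proves \Eqn{eq:bench}. The first equality in \Eqn{eq:form} follows from $\E_{t-1}[\omega_t(h-b_t(h))]=0$.

For the second, fix a prefix with $\E_{t-1}\omega_t>0$ and reweight its continuations by $\omega_t/\E_{t-1}\omega_t$. Given this prefix, the $t$-th term of $B(f,h)$ is $\E_{t-1}\omega_t$ times the covariance of $f$ and $h$ under the new law. That covariance is half the mean of $(f-f')(h-h')$ over two independent draws.
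\end{proof}

\begin{Remark}
The benchmark is thus the same for every way of splitting $R$ among the tokens. It gives the token-level method both the true rewards and the best baseline. For $\omega\equiv1$ this baseline is the exact critic, and $B(R)=\sum_t\E\Var(R\mid\F_{t-1})$.
\end{Remark}

\begin{Definition}\label{def:price}
A \emph{query} returns either $R(\W)$ for one trajectory, or $R(\W)-R(\W')$ for two trajectories with the same prompt. An \emph{$n$-query estimator} is a randomized procedure that knows $p$, the policy and its scores, chooses arbitrary queries adaptively, and outputs a vector $\hat g$. For each reward under consideration, it makes at most $n$ queries in expectation. It has \emph{price} $\rho$ on a class of rewards if
\begin{equation}\label{eq:price}
\E\|\hat g-\gJ\|^2\le\frac{\rho}{n}\,B(R)\qquad\text{for every $R$ in the class.}
\end{equation}
We write $\rho^*(n)$ for the infimum of the prices of unbiased estimators on all real rewards, and $\rho^*_{01}(n)$ for the same infimum on rewards with values in $\{0,1\}$.
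\end{Definition}

A query costs at most two calls to the reward model, so counting calls instead changes the bounds below by a factor of at most two. The definition covers every scheme of grouped, branched or off-policy rollouts.

The key step is to solve the equation $\Lop Y=S_T$, with $\Lop$ applied to each coordinate. Put $a_t=\omega_t/Q_t$ and $h_t=g_t/Q_t$, taking $a_t=1$ and $h_t=0$ where $Q_t=0$. Define
\begin{equation}\label{eq:Y}
\eta_t=-\frac{\E_{t-1}h_t}{\E_{t-1}a_t},\qquad y_t=h_t+a_t\eta_t,\qquad
Y=\sum_ty_t,\qquad P=\sum_t\E\ip{y_t}{g_t},
\end{equation}
with $\eta_t=0$ if $\E_{t-1}a_t=0$. None of these quantities involves the reward.

\begin{Lemma}\label{lem:potential}
We have $\Lop Y=S_T$. Consequently, for every $R$,
\begin{equation}\label{eq:forkpg}
\gJ=\sum_t\int(R-R')(Y-Y')\,d\nu_t,\qquad
P=\E\ip{Y}{S_T}=\sum_t\int\|Y-Y'\|^2\,d\nu_t .
\end{equation}
If the weights are predictable, then $Y=\sum_tg_t/Q_t$ and $P=\sum_t\E[\|g_t\|^2/Q_t]$.
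\end{Lemma}

\begin{proof}
First, $\E_{t-1}y_t=0$. This is immediate if $\E_{t-1}a_t>0$. Otherwise $Q_t=Q_{t-1}>0$ for every next token, and $y_t=g_t/Q_{t-1}$.

Next, $Q_ty_t=g_t+\omega_t\eta_t$, which we rewrite as
\begin{equation}\label{eq:local}
g_t=Q_{t-1}y_t+\omega_t(y_t-\eta_t).
\end{equation}
Applying $\E_{t-1}$ gives $\E_{t-1}[\omega_t(y_t-\eta_t)]=0$. Since $\E_tY=\sum_{k\le t}y_k$, it follows that $b_t(Y)=\sum_{k<t}y_k+\eta_t$ wherever $\E_{t-1}\omega_t>0$. Elsewhere $\omega_t=0$. Therefore
\[
\Lop Y=\sum_t\omega_t\Big(\sum_{k\ge t}y_k-\eta_t\Big)=\sum_k(Q_ky_k-\omega_k\eta_k)=S_T .
\]
Orthogonality of martingale differences gives $P=\E\ip{Y}{S_T}$. Now \Eqn{eq:forkpg} follows from \Eqn{eq:pg} and \Eqn{eq:form}. For predictable weights, $\E_{t-1}h_t=0$ and so $\eta_t=0$.
\end{proof}

If $P=0$, then $\gJ=0$ for every reward. We assume $P>0$ from now on.

\begin{Theorem}\label{thm:upper}
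Draw $(t,\W,\W')$ with probability $\|Y-Y'\|^2\,\nu_t(\W,\W')/P$, and output
\[
\hat g=P\,(R-R')\,\frac{Y-Y'}{\|Y-Y'\|^2}.
\]
For every $R$, we have $\E\hat g=\gJ$ and $\E\|\hat g\|^2\le P\,B(R)$. The mean of $n$ independent copies is an unbiased $n$-query estimator with price $P$.
\end{Theorem}

\begin{proof}
By \Eqn{eq:forkpg}, the probabilities sum to one and $\E\hat g=\gJ$. By \Eqn{eq:form},
\[
\E\|\hat g\|^2=P\sum_t\int_{Y\ne Y'}(R-R')^2\,d\nu_t\le P\,B(R).\qedhere
\]
\end{proof}

\begin{Corollary}\label{cor:values}
The constant $P$ has the following values and bounds.
\begin{enumerate}[label=(\alph*)]
\item If $\omega\equiv1$, then $Y=\sum_tg_t/t$ and $P=\sum_t\E\|g_t\|^2/t$.
\item Let $\gamma=1$, $\|g_t\|=1$ and $\omega_t=\lambda^{2(t-1)}$ with $0\le\lambda<1$. Then $B(R)$ is the sum of the second moments of the GAE$(\lambda)$ advantages~\cite{gae} with the exact critic, and
\[
\max\{H_T,(1-\lambda^2)T\}\ \le\ P=\sum_{t=1}^T\frac{1-\lambda^2}{1-\lambda^{2t}}\ \le\ H_T+(1-\lambda^2)T .
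\]
\item Let $\omega_t=\|g_t\|^2$ and $i_t=\E_{t-1}\|g_t\|^2$. Then $P\le\sum_t\E[i_t/(Q_{t-1}+i_t)]$. If $\|g_t\|\le1$ and we add $1$ to $\omega_1$, then $P\le\log_2(1+T)$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Part (a) and the formula in (b) follow from Lemma~\ref{lem:potential}.

For (b), the exact temporal differences are $\Delta_k=\E_kR-\E_{k-1}R$. They are orthogonal, so
\[
\sum_t\E\Big(\sum_{k\ge t}\lambda^{k-t}\Delta_k\Big)^2=\sum_kQ_k\,\E\Delta_k^2=\sum_t\omega_t\,\E\Var(R\mid\F_{t-1})=B(R).
\]
The bounds follow from $1/Q_t=(1-\lambda^2)+\lambda^{2t}/Q_t$ and $t\lambda^{2t}\le Q_t\le t$.

For (c), let $P_t=\E_{t-1}\ip{y_t}{g_t}=\E_{t-1}\ip{y_t-\eta_t}{g_t}$. By \Eqn{eq:local} and $\E_{t-1}[\omega_t(y_t-\eta_t)]=0$,
\[
P_t=Q_{t-1}\E_{t-1}\|y_t\|^2+\E_{t-1}\big[\omega_t\|y_t-\eta_t\|^2\big].
\]
Cauchy--Schwarz gives both $P_t^2\le i_t\,\E_{t-1}\|y_t\|^2$ and $P_t^2\le\E_{t-1}[\|g_t\|^2\|y_t-\eta_t\|^2]$. If $i_t=0$, then $P_t=0$. Otherwise $P_t\ge P_t^2(Q_{t-1}/i_t+1)$, which is the first bound.

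After adding $1$ to $\omega_1$, we also have $P_1\ge\E_0\|y_1\|^2$, and hence $P_1\le i_1$. With $\widetilde Q_t=1+\sum_{k\le t}\|g_k\|^2$, we obtain $P\le\E\sum_t\|g_t\|^2/\widetilde Q_{t-1}$. Since $x\le\log_2(1+x)$ on $[0,1]$, the sum is at most $\log_2\widetilde Q_T\le\log_2(1+T)$.
\end{proof}

We next show that neither adaptivity nor larger rollout trees can improve on Theorem~\ref{thm:upper}. We use a standard fact about Gaussian measurements.

\begin{Lemma}\label{lem:gauss}
Let $(\xi_i)$ be finitely many independent standard Gaussian vectors in $\mathbb R^d$. A procedure with an independent random seed adaptively observes numbers of the form $\ip{a}{\xi_i}$, of which $n_i$ concern index $i$. Let $\Obs$ consist of the seed and all observations. For constants $\alpha_i$, the vector $m=\E[\sum_i\alpha_i\xi_i\mid\Obs]$ has mean zero given the seed, and $\E\|m\|^2\le\sum_i\alpha_i^2\,\E n_i$.
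\end{Lemma}

\begin{proof}
Replace each $a$ by its normalized component $e$ orthogonal to the vectors already used for the same index. If this component is zero, the observation is redundant and we discard it. A bounded number of steps remains.

By induction, given the past, the components of the $\xi_i$ orthogonal to the vectors already used are independent standard Gaussians on those subspaces. Hence the next observation $\ip{e}{\xi_i}$ is conditionally $N(0,1)$, and it changes the conditional mean of $\sum_i\alpha_i\xi_i$ by $\alpha_i\ip{e}{\xi_i}e$. These changes are martingale differences with conditional second moment $\alpha_i^2$. Summing them proves the lemma.
\end{proof}

For a prompt $x$, let $M_x=\E[S_TY^\top\mid w_0=x]$. The operator $\Lop$ acts on each prompt separately, so the $(i,j)$ entry of $M_x$ is $B(\one_{w_0=x}Y_i,\one_{w_0=x}Y_j)/p(x)$. Thus $M_x$ is symmetric positive semidefinite, and $\sum_xp(x)\tr M_x=P$. Put
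\[
\varepsilon=\max_x\,p(x)\|M_x\|_{\mathrm{op}} .
\]

\begin{Theorem}\label{thm:lower}
For every policy and every choice of weights, an $n$-query estimator with price $\rho$ on all real rewards satisfies:
\begin{enumerate}[label=(\alph*)]
\item $\rho\ge P-n\varepsilon$, if it is unbiased;
\item $\sqrt\rho\ge\sqrt P/(1+\sqrt{d/n})-\sqrt{n\varepsilon}$, even if it is biased.
\end{enumerate}
\end{Theorem}

\begin{proof}
Take $R=\ip{\xi_{w_0}}{Y}$, with one vector $\xi_x$ for each prompt. Each query reveals one linear functional of one $\xi_x$. Since $\Lop R=\ip{\xi_{w_0}}{S_T}$,
\[
\gJ=\sum_xp(x)M_x\xi_x,\qquad B(R)=\sum_xp(x)\,\xi_x^\top M_x\xi_x .
\]
Below, expectations include the random choice of the $\xi_x$. \Eqn{eq:price} ensures that $\hat g$ is square integrable.

(a) Let the $\xi_x$ be independent standard Gaussians, and let $\Xi=\sum_x\xi_x$. Then
\[
\E B(R)=P,\qquad \E\ip{\gJ}{\Xi}=P,\qquad \E\|\gJ\|^2=\sum_xp(x)^2\tr M_x^2\le\varepsilon P .
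\]
By unbiasedness and Lemma~\ref{lem:gauss},
\[
P=\E\ip{\hat g}{\Xi}=\E\ip{\hat g}{\E[\Xi\mid\Obs]}\le\big(n\,\E\|\hat g\|^2\big)^{1/2}.
\]
Hence
\begin{equation}\label{eq:bayes}
\E\|\hat g-\gJ\|^2=\E\|\hat g\|^2-\E\|\gJ\|^2\ge P^2/n-\varepsilon P .
\end{equation}
The left side is at most $\rho P/n$, which proves (a).

(b) Let $\xi_x=\beta+\zeta_x$, where $\beta\sim N(0,\sigma^2I)$ and $\zeta_x\sim N(0,I)$ are all independent, and $\sigma^2=\sqrt{d/n}$. The Gaussian vector $U=\sum_x\zeta_x-\beta/\sigma^2$ is uncorrelated with every $\xi_x$, so it is independent of $\hat g$. With $M=\sum_xp(x)M_x$, this gives $\E\ip{\hat g-M\beta}{U}=\tr M=P$.

Apply Lemma~\ref{lem:gauss} to the $\zeta_x$, treating $\beta$ as part of the seed. Then $\hat g-M\beta$ is determined by $\Obs$, and $\E\|\E[U\mid\Obs]\|^2\le n+d/\sigma^2=n(1+\sigma^2)$. Also $\E B(R)=(1+\sigma^2)P$ and $\E\|\gJ-M\beta\|^2\le\varepsilon P$. Cauchy--Schwarz and the triangle inequality give
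\[
\frac{P}{\sqrt{n(1+\sigma^2)}}\le\big(\E\|\hat g-M\beta\|^2\big)^{1/2}\le\sqrt{\frac{\rho(1+\sigma^2)P}{n}}+\sqrt{\varepsilon P}.
\]
Rearranging proves (b).
\end{proof}

The benchmark omits the cross terms between tokens in \Eqn{eq:token}, and token-level rewards could also be used in other ways. The next theorem shows that neither point helps a token-level method in the worst case.

\begin{Theorem}\label{thm:token}
Suppose $\|g_t\|=1$ for all $t$, and let $u_1\ge\dots\ge u_T\ge0$. There is a distribution over token-level rewards with $\E G_t^2=u_t$ and the following property. Every unbiased estimator that sees all token-level rewards on at most $n$ adaptively chosen trajectories has mean variance at least
\[
\Big(\frac1n-\pmax\Big)\sum_tu_t .
\]
Here $\sum_tu_t\ge\E B(R)$ for the weights $\omega\equiv1$.
\end{Theorem}

\begin{proof}
Put $u_{T+1}=0$ and $\alpha_k^2=k(u_k-u_{k+1})$, so that $\sum_k\alpha_k^2=\sum_tu_t=:u$. Let $\gamma^{k-1}r_k=\alpha_k\ip{\xi_{w_0,k}}{S_k}/k$, with independent standard Gaussians $\xi_{x,k}$. The matrix $F_{x,k}=\E[S_kS_k^\top\mid w_0=x]/k$ has trace one. Thus $\E G_t^2=\sum_{k\ge t}\alpha_k^2/k=u_t$, and
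\[
\gJ=\sum_{x,k}p(x)\,\alpha_kF_{x,k}\,\xi_{x,k}.
\]
For $\Xi=\sum_{x,k}\alpha_k\xi_{x,k}$, we get $\E\ip{\gJ}{\Xi}=u$ and $\E\|\gJ\|^2\le\pmax u$.

A trajectory reveals one linear functional for each $k$, so Lemma~\ref{lem:gauss} gives $\E\|\E[\Xi\mid\Obs]\|^2\le nu$. As in Theorem~\ref{thm:lower}(a), $\E\|\hat g\|^2\ge u/n$, and we subtract $\E\|\gJ\|^2$. The last claim is \Eqn{eq:bench} with $c_t=0$.
\end{proof}

\begin{Remark}\label{rem:separation}
The factor $H_T$ is an actual gap between the two kinds of feedback. Let the scores along each response be orthonormal, as for $\pi_\theta(w_t)\propto e^{\theta_tw_t}$ with $w_t=\pm1$ and $\theta=0$. Split the rewards of Theorem~\ref{thm:lower}(a), for $\omega\equiv1$, as $\gamma^{t-1}r_t=\ip{\xi_{w_0}}{g_t}/t$. Then \Eqn{eq:token} with $c_t=0$ has second moment exactly $B(R)$. So $n$ token-level samples give mean variance at most $H_T/n$. By \Eqn{eq:bayes}, unbiased estimation from $n$ response-level queries gives at least $(1-n\pmax)H_T^2/n$.
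\end{Remark}

We now turn to binary rewards, such as those returned by a verifier. Here adaptivity does help. The idea is to fork again only where two continuations have already disagreed.

Fix cut points $0=t_0<t_1<\dots<t_K=T$. Let $\bar\mu_k=\mu_{t_{k-1}+1}$ and $q_k=\bar\mu_k(R\ne R')$. A \emph{level-$k$ trial} at a trajectory $\W$ is the following procedure.
\begin{enumerate}
\item Keep the prefix $\W_{0,t_{k-1}}$, draw a fresh on-policy continuation $\W'$, and query $R-R'$.
\item If $R=R'$, stop. Otherwise \emph{record} the pair $(\W,\W')$ at level $k$, with weight $2^{-k}$.
\item If a pair was recorded and $k<K$, run two level-$(k+1)$ trials at $\W$ and two at $\W'$, all with fresh randomness.
\end{enumerate}
The \emph{disagreement tree} draws $\W$ on-policy and runs two level-$1$ trials at it. Let $N_k$ be the total weight recorded at level $k$. Although the tree selects trajectories by their rewards, this selection introduces no bias.

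\begin{Lemma}\label{lem:tree}
Let $R$ take values in $\{0,1\}$.
\begin{enumerate}[label=(\alph*)]
\item Let $\varphi(\W,\W')$ be symmetric and vanish when $R=R'$. The weighted sum of $\varphi$ over the level-$k$ records has expectation $\int\varphi\,d\bar\mu_k$. In particular, $\E N_k=q_k$.
\item For $j\le k$, we have $\E[N_jN_k]\le2q_k$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) For $j\le k$, consider one level-$j$ trial at $\W$ together with its descendants. Let $f_j(\W)$ be $2^j$ times the expected weighted sum of $\varphi$ over their level-$k$ records. Averaging over the continuation $\W'$ drawn by this trial,
\[
f_k(\W)=\E\,\varphi(\W,\W'),\qquad
f_j(\W)=\E\big[\one_{R\ne R'}\big(f_{j+1}(\W)+f_{j+1}(\W')\big)\big]\quad(j<k).
\]
For a prefix $s$ ending at position $t_{j-1}$, let $\Phi(s)$ be the mean of $\varphi$ under $\bar\mu_k$, given that the pair extends $s$. We claim that
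\begin{equation}\label{eq:balance}
\E\big[\one_{R=o}\,f_j(\W)\mid s\big]=\tfrac12\Phi(s)\qquad\text{for both }o=0\text{ and }o=1 .
\end{equation}
For $j=k$ this follows from symmetry, because exactly one member of a disagreeing pair has reward $o$.

Suppose the claim holds at level $j+1$. By the tower property, $\E[\one_{R=o}f_{j+1}\mid s]=\Phi(s)/2$ for both values of $o$. Since $\W$ and $\W'$ are independent given $s$,
\[
\E[\one_{R=o}f_j\mid s]
=\Prob(R\ne o\mid s)\,\E[\one_{R=o}f_{j+1}\mid s]+\Prob(R=o\mid s)\,\E[\one_{R\ne o}f_{j+1}\mid s]
=\tfrac12\Phi(s).
\]
This proves \Eqn{eq:balance}. The two initial trials contribute $2\cdot2^{-1}\E f_1=\int\varphi\,d\bar\mu_k$.

(b) Take $\varphi=\one_{R\ne R'}$. We first show that $f_j(\W)\le1$ for \emph{every} $\W$. This is clear for $j=k$. For $j<k$, let $s=\W_{0,t_{j-1}}$, and let $\delta$ be the probability that a fresh continuation of $s$ disagrees with $\W$. Then
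\[
\tfrac12\Phi(s)=\E\big[\Var(R\mid\F_{t_{k-1}})\mid s\big]\le\Var(R\mid s)=\delta(1-\delta).
\]
By \Eqn{eq:balance} and backward induction,
\[
f_j(\W)=\delta f_{j+1}(\W)+\tfrac12\Phi(s)\le\delta+\delta(1-\delta)\le1 .
\]
The target level was arbitrary. So a level-$i$ trial at any trajectory, with its descendants, adds expected weight at most $2^{-i}$ to each level $j\ge i$.

Now label the possible trials by their addresses in the tree, and fix an address $e$ at level $k$. Condition on the initial trajectory and on the continuations drawn at $e$ and its ancestors. These determine whether $e$ records a pair. Suppose it does.

Every level-$j$ record is then either the one on the path to $e$, or comes from a sibling of a trial on that path at some level $i\le j$. There is one such sibling at level $1$, and there are three at each later level. Each starts at a trajectory on which we have conditioned, and uses fresh randomness. Hence the conditional mean of $N_j$ is at most
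\[
2^{-j}+\frac12+3\sum_{i=2}^j2^{-i}\le2 .
\]
Multiply by $2^{-k}\,\Prob(e\text{ records a pair})$ and sum over $e$. This gives $\E[N_jN_k]\le2\,\E N_k=2q_k$.
\end{proof}

\begin{Theorem}\label{thm:binary}
Let $\omega\equiv1$, $\|g_t\|\le1$ and $n\ge2T+78$, and put $\kappa=2\ln(2+\log_4T)$. Then
\[
\rho^*_{01}(n)\le1092\,(7\kappa+2)=O(\log\log T).
\]
If the scores along each response are pairwise orthogonal, the bound holds with $\kappa=1$, and the estimator samples only on-policy continuations.
\end{Theorem}

\begin{proof}
Write $B=B(R)=\sum_{t=0}^{T-1}v_t$, where $v_t=\E\Var(R\mid\F_t)$. This sequence is nonincreasing, so $v_t\le B/(t+1)$.

\emph{Step 1: blocks.} Fix an integer $L\ge1$, to be chosen in Step 4. Let $\ell_k=4^{k-1}L$ and $t_k=\min\{\ell_k,T\}$, and let $K$ be the first index with $t_K=T$. Then $K\le2+\log_4T=e^{\kappa/2}$ and $q_k=2v_{t_{k-1}}\le\frac12$.

For $k\ge2$ we have $q_k\le2B/(4^{k-2}L)$. We also have $t_{k-1}-t_{k-2}\ge\frac34t_{k-1}$, so
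\[
\ell_kq_k=8\,t_{k-1}v_{t_{k-1}}\le\frac{32}{3}\sum_{t_{k-2}\le t<t_{k-1}}v_t .
\]
Summing these bounds gives
\begin{equation}\label{eq:sums}
\sum_k2^kq_k\le1+\frac{16B}{L},\qquad A:=\sum_k\ell_kq_k\le Lq_1+11B .
\end{equation}
Let $Z_k=S_{t_k}-S_{t_{k-1}}$. Since $\E_{t_{k-1}}Z_k=0$, \Eqn{eq:pg} becomes
\begin{equation}\label{eq:blocks}
\gJ=\sum_k\int\tfrac12(R-R')(Z_k-Z_k')\,d\bar\mu_k .
\end{equation}
Split $Z_k$ into $X_k=Z_k\one\{\|Z_k\|^2\le\kappa\ell_k\}$ and $\widetilde X_k=Z_k-X_k$. We estimate the two corresponding parts of \Eqn{eq:blocks} independently.

\emph{Step 2: the bounded part.} Run the disagreement tree. Let $\hat g_1$ be the weighted sum of $\frac12(R-R')(X_k-X_k')$ over the records at all levels $k$. It is unbiased for the first part by Lemma~\ref{lem:tree}(a), applied to each coordinate.

We have $\|\hat g_1\|\le\sum_kN_k\sqrt{\kappa\ell_k}$ and $\sum_{j<k}\sqrt{\ell_j}\le\sqrt{\ell_k}$. By Lemma~\ref{lem:tree}(b),
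\[
\E\|\hat g_1\|^2\le2\kappa\sum_kq_k\sqrt{\ell_k}\Big(\sqrt{\ell_k}+2\sum_{j<k}\sqrt{\ell_j}\Big)\le6\kappa A .
\]
Level $k$ has $2^kq_k$ records in expectation, and each starts at most four trials. By \Eqn{eq:sums}, the expected number of queries is at most $6+64B/L$.

\emph{Step 3: the tail.} We use Pinelis's inequality~\cite[Theorem 3.5]{pinelis}: a sum $Z$ of at most $\ell$ martingale differences in a Hilbert space, each of norm at most one, satisfies $\Prob(\|Z\|\ge r)\le2e^{-r^2/(2\ell)}$. Integrating the tail gives $\E\|\widetilde X_k\|^2\le(2\kappa+4)e^{-\kappa/2}\ell_k$.

Let $D_k=\frac12(\widetilde X_k-\widetilde X_k')$. Conditional independence gives $\int\|D_k\|^2d\bar\mu_k\le\frac12\E\|\widetilde X_k\|^2$. Therefore
\[
c:=\sum_k\frac1{\ell_k}\int\|D_k\|^2\,d\bar\mu_k\le K(\kappa+2)e^{-\kappa/2}\le\kappa+2 .
\]
If $c=0$, set $\hat g_2=0$. Otherwise draw $(k,\W,\W')$ with probability $\|D_k\|^2\bar\mu_k(\W,\W')/(c\ell_k)$, and set $\hat g_2=c\ell_k(R-R')D_k/\|D_k\|^2$. This uses one query and is unbiased for the second part. Its second moment is at most $c\sum_k\ell_kq_k=cA$.

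Thus $\hat g_1+\hat g_2$ is unbiased, has variance at most $(7\kappa+2)A$, and uses at most $7+64B/L$ queries in expectation.

\emph{Step 4: choosing $L$.} At the start, query one independent fork from each of $\mu_1,\dots,\mu_T$. Let $L$ be one plus the number of disagreements. Then $L-1$ is a sum of independent Bernoulli variables with total mean $2B$, so
\[
\E\frac BL=B\int_0^1\E\,s^{L-1}\,ds\le B\int_0^1e^{-2B(1-s)}\,ds\le\frac12 .
\]
Since $q_1\le\min\{2B,\frac12\}$, \Eqn{eq:sums} gives $\E A\le(1+2B)q_1+11B\le14B$.

Given $L$, average $m=\lfloor(n-T)/39\rfloor\ge n/78$ independent copies of $\hat g_1+\hat g_2$. The expected number of queries is at most $T+39m\le n$. The average is unbiased for each value of $L$, so its variance is at most $14(7\kappa+2)B/m\le1092(7\kappa+2)B/n$.

Finally, orthogonal scores give $\|Z_k\|^2\le\ell_k$. With $\kappa=1$ the tail is then zero, and Step 3 is not needed.
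\end{proof}

The order $\log\log T$ cannot be improved. Call $\pi_\theta(w_t)\propto e^{\theta w_t}$, with $w_t=\pm1$, $d=1$ and $\theta=0$, the \emph{coin policy}. Its scores $g_t=w_t$ are independent uniform signs.

\begin{Theorem}\label{thm:binlower}
Let $\omega\equiv1$ and $\|g_t\|\le1$. For every stopping time $\tau$ with values in $\{1,\dots,T\}$,
\[
\rho^*_{01}(n)\ge\frac12\,\E\frac{\|S_\tau\|^2}{\tau}-n\pmax .
\]
For the coin policy, $\rho^*_{01}(n)\ge(1-o(1))\ln\ln T-n\pmax$ as $T\to\infty$.
\end{Theorem}

\begin{proof}
Take an unbiased estimator with price $\rho$ on binary rewards. Since $B(0)=0$, it outputs $0$ almost surely when $R\equiv0$.

Let $s$ be a prefix at which $\tau$ stops. Write $t$ for its last position, $\pi(s)$ for its probability including the prompt, and $S(s)$ for its score sum. Let $R_s$ be the indicator that a trajectory extends $s$. The gradient of this reward is $\pi(s)S(s)$. Also $B(R_s)\le t\,\pi(s)$, because $\Var(R_s\mid\F_u)$ is at most $\E_uR_s$ and vanishes for $u\ge t$.

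Let $\chi(s)$ be the probability, under $R\equiv0$, that some query involves a trajectory extending $s$. Run the estimator on $0$ and on $R_s$ with the same seed. Outside an event of probability $\chi(s)$, the runs coincide and both output $0$. Under $R_s$, Cauchy--Schwarz therefore gives
\[
\pi(s)^2\|S(s)\|^2\le\chi(s)\,\E\|\hat g\|^2\le\chi(s)\Big(\frac{\rho\,t\,\pi(s)}{n}+\pi(s)^2\|S(s)\|^2\Big).
\]
If $x$ is the prompt of $s$, then $\pi(s)\|S(s)\|^2\le p(x)\,\E[\|S_t\|^2\mid w_0=x]\le\pmax t$. Dividing the last display by $t\,\pi(s)$ gives
\[
\pi(s)\,\frac{\|S(s)\|^2}{t}\le\chi(s)\Big(\frac\rho n+\pmax\Big).
\]
Each trajectory extends exactly one stopping prefix, and each query involves at most two trajectories. So $\sum_s\chi(s)\le2n$, and summing over $s$ proves the first claim.

For independent uniform signs, the Darling--Erd\H{o}s theorem~\cite{darling} implies that $(2\ln\ln T)^{-1/2}\max_{t\le T}S_t/\sqrt t\to1$ in probability. Fix $\delta\in(0,1)$. Stop at the first $t$ with $S_t^2\ge2(1-\delta)\,t\ln\ln T$, or at $T$ if there is none. Then $\E[S_\tau^2/\tau]\ge(2-2\delta-o(1))\ln\ln T$. Since $\delta$ was arbitrary, the second claim follows.
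\end{proof}

\begin{MainTheorem}
Let the response-level reward be the discounted sum of unknown token-level rewards, and let $n\ge1$ be an integer.
\begin{enumerate}[label=(\roman*)]
\item For every policy and every choice of weights, with $P$ given by \Eqn{eq:Y},
\[
P-n\varepsilon\ \le\ \rho^*(n)\ \le\ P .
\]
\item Let $\omega\equiv1$ and $\|g_t\|\le1$. A single unbiased estimator, using $n$ response-level queries, satisfies
\begin{equation}\label{eq:main}
\Var(\hat g)\le\frac{H_T}{n}\sum_{t=1}^T\E(G_t-c_t)^2
\end{equation}
for all token-level rewards, discount factors and predictable baselines $c_t$. For every policy with $\|g_t\|=1$, the factor $H_T$ cannot be replaced by any number below $(1-n\pmax)H_T$.
\item In the setting of (ii), let $R$ be binary and $n\ge2T+78$. Then $H_T$ can be replaced by $O(\log\log T)$, and by $O(1)$ if the scores along each response are orthogonal. For the coin policy with $n\pmax\le1$, the factor must be at least $(1-o(1))\ln\ln T$.
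\end{enumerate}
\end{MainTheorem}

\begin{proof}
Part (i) combines Theorems~\ref{thm:upper} and~\ref{thm:lower}(a). For (ii), Lemma~\ref{lem:bench} shows that \Eqn{eq:main} holds for all baselines exactly when the estimator has price $H_T$. Corollary~\ref{cor:values}(a) gives $P\le H_T$. If $\|g_t\|=1$, then $P=\tr M_x=H_T$ for every $x$, so $\varepsilon\le\pmax H_T$. Part (iii) combines Theorems~\ref{thm:binary} and~\ref{thm:binlower}.
\end{proof}

\begin{Remark}
The terms $n\varepsilon$ and $n\pmax$ are small when a batch covers a small part of the prompt distribution. Some such term is unavoidable, since a large enough budget can query every trajectory and compute the gradient exactly.
\end{Remark}

\subsection{FoPG implementation}

Theorem~\ref{thm:upper} samples a fork with a weight that depends on both complete continuations. For $\omega\equiv1$ and $\|g_t\|\le1$, Algorithm~\ref{alg:fopg} obtains the guarantee of \Eqn{eq:main} while generating each token once, from left to right. Let $C_u=\sum_{t=u}^Tt^{-2}$, so that $\sum_uC_u=H_T$.

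\begin{algorithm}[h]
\caption{FoPG (one sample; a batch averages $n$ independent samples)}
\label{alg:fopg}
\begin{algorithmic}[1]
\State Draw $u\in\{1,\dots,T\}$ with probability $C_u/H_T$.
\State Draw a prompt and the tokens $w_1,\dots,w_{u-1}$ on-policy. Set $D\gets0$ and $\Lambda\gets2C_u$.
\For{$\varsigma=+1$ (continuation $\W$), then $\varsigma=-1$ (continuation $\W'$)}
  \For{$t=u$ \textbf{to} $T$}
    \State Let $s$ be the current prefix of this continuation, and $z(w)=\varsigma\,\nabla\log\pi_\theta(w\mid s)/t$.
    \State Draw the next token $w$ with probability $\pi_\theta(w\mid s)\big(1+2\ip{D}{z(w)}/\Lambda\big)$.
    \State $\Lambda\gets\Lambda+2\ip{D}{z(w)}$, and then $D\gets D+z(w)$.
  \EndFor
\EndFor
\State \Return $\hat g=H_T\,\big(R(\W)-R(\W')\big)\,D/\Lambda$.
\end{algorithmic}
\end{algorithm}

\begin{Lemma}\label{lem:alg}
Algorithm~\ref{alg:fopg} is well defined. For every $R$, its output satisfies $\E\hat g=\gJ$ and $\E\|\hat g\|^2\le H_T\,B(R)$.
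\end{Lemma}

\begin{proof}
For every sequence of tokens, the updates preserve the identity $\Lambda=\|D\|^2+2C_u-\sum\|z\|^2$, where the sum is over the increments so far. Since $\|z\|\le1/t$, we always have $\Lambda\ge\|D\|^2$, and $\Lambda>0$ before each draw.

The factor in line 6 is the ratio of the new $\Lambda$ to the old one. It is nonnegative, and it has mean one under $\pi_\theta$ because $z$ has mean zero. These ratios telescope. Given $u$, the pair therefore has density $\Lambda/(2C_u)$ with respect to $\mu_u$, where $\Lambda$ is the final value.

At the end, $D=Y-Y'$, and $D=0$ if $\Lambda=0$. Since $\nu_u=\mu_u/2$, \Eqn{eq:forkpg} and \Eqn{eq:form} give
\[
\E\hat g=\sum_u\int(R-R')D\,d\nu_u=\gJ,\qquad
\E\|\hat g\|^2=H_T\sum_u\int_{\Lambda>0}(R-R')^2\frac{\|D\|^2}{\Lambda}\,d\nu_u\le H_T\,B(R).\qedhere
\]
\end{proof}

For each token after the fork, line 6 needs one directional derivative of the log-probabilities, and line 7 needs one gradient. A cheaper variant samples both continuations on-policy and returns $H_T(R-R')D/(2C_u)$, which is the gradient of an ordinary token-weighted loss. It is unbiased by \Eqn{eq:forkpg}. If the scores along each response are orthogonal, then $\|D\|^2\le4C_u$, so its second moment is at most $2H_T\,B(R)$.

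\section{Survey of RL Estimators for LLMs}
\label{sec:survey}

We now evaluate existing estimators by Definition~\ref{def:price}, leaving out clipping, KL penalties and reward standardization. All examples use the coin policy, $\omega\equiv1$ and a binary reward. The optimal price in this setting is $O(\log\log T)$ for $n\ge2T+78$.

\subsection{Approaches without Shared Prefixes}

Let $R=\one\{w_1=1\}$, so that $B(R)=1/4$.

\textbf{ReMax}~\cite{remax} \textbf{and position-dependent baselines}: Consider $\sum_t(R-c_t)g_t$, where $c_t$ depends only on the prompt and $t$. Given the prompt and $w_1$, its variance is $\sum_{t\ge2}(R-c_t)^2$, whose mean is at least $(T-1)/4$. The price is therefore at least $T-1$. This covers ReMax, the prompt-value oracle of~\cite{ustat}, and the population baseline of~\cite{otb} with a terminal reward.

\textbf{RLOO}~\cite{rloo} \textbf{and GRPO}~\cite{grpo}: A group of $m$ responses needs $m-1$ queries and gives $\frac1{m-1}\sum_i(R_i-\bar R)S_T^{(i)}$. Given the first tokens, the variance is $(T-1)\sum_i(R_i-\bar R)^2/(m-1)^2$, whose mean is $(T-1)/(4(m-1))$. The price is at least $T-1$ for every group size. GRPO without standardization is a constant multiple of this estimator.

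\subsection{Approaches with Intermediate Values}

\textbf{TRePO}~\cite{he} \textbf{and VinePPO}~\cite{vineppo}: We consider the basic form $\sum_t(\hat V_t-\hat V_{t-1})g_t$. Here $\hat V_T=R$, and for $t<T$ the estimate $\hat V_t$ averages $m$ fresh on-policy rollouts from $\W_{0,t}$. This takes $mT$ queries.

Let $R=\one\{w_T=1\}$, so that $B(R)=T/4$. The errors $e_t=\hat V_t-\frac12$ for $t<T$ have variance $1/(4m)$, and are independent of one another and of $\W$. With $g_0=0$, the estimator equals $(R-\frac12)g_T+\sum_{t=0}^{T-1}e_t(g_t-g_{t+1})$. Its variance is at least $(2T-1)/(4m)$, so its price is at least $2T-1$. This calculation does not cover variants that subsample the positions.

\textbf{PPO}~\cite{ppo}: An exact critic is side information about the reward, so it serves as a benchmark in our framework. Corollary~\ref{cor:values}(b) measures its worth. For unit-norm scores and a large prompt set, matching the per-token noise of one GAE$(\lambda)$ sample takes $\Theta(\log T+(1-\lambda)T)$ response-level queries.

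\section{Potential Impacts and Future Work}

Our results turn the sufficiency of response-level rewards into a sharp statement about sample cost. We describe what this suggests for practice and what remains open.

\subsection{Potential Impacts}

\textbf{The value of token-level signals}: Suppose a process reward model splits a fixed response-level reward and is used through rewards-to-go. By \Eqn{eq:main}, FoPG meets the resulting per-token variance bound with $H_T$ times as many queries. For $T=32{,}768$, this factor is below $11$. An exact critic used with a small $\lambda$ can be worth much more, up to a factor of $T$.

\textbf{The design of rollout trees}: For general rewards, one fork per sample is already optimal in the worst case. Any gain from more elaborate trees must therefore use structure in the reward. Binary outcomes are one such structure, and Lemma~\ref{lem:tree} shows how to branch on them without bias.

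\subsection{Limitations and future work}

This study is theoretical and reports no experiments. It concerns gradient estimation at a fixed policy, and does not give the sample complexity of a whole training run. We count reward queries. The sampling in Theorem~\ref{thm:upper} and in Step 3 of Theorem~\ref{thm:binary} needs no rewards but may need extra computation with the policy.

The benchmark is a sum of per-token second moments. Theorem~\ref{thm:token} justifies it in the worst case, but on a particular reward the total variance of \Eqn{eq:token} can be smaller or larger. The constants in Theorem~\ref{thm:binary} are not optimized, and at practical lengths its bound exceeds $H_T$. It remains open to find the exact binary price of each policy, and to decide whether biased estimators can beat $\log\log T$.

\section{Related Work}

\textbf{Baselines and tree rollouts}: The closest work is~\cite{he}, whose model we use and whose theorem we strengthen. Optimal baselines are classical~\cite{williams,greensmith}, and \cite{ustat,otb} study them for LLMs. Branching from intermediate states appears in the vine estimator~\cite{trpo} and in VinePPO~\cite{vineppo}. Recent work analyzes sibling baselines~\cite{bpo}, allocates rollouts within a tree~\cite{epig}, and corrects the bias of group centering under shared prefixes~\cite{lee}. These papers study specified estimators, whereas our lower bounds range over all adaptive designs.

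\textbf{Lower bounds and outcome supervision}: Huang and Jiang~\cite{huang} prove a Cram\'er--Rao bound for policy gradients. It is zero when transitions and rewards are deterministic, as they are here. Cesani et al.~\cite{cesani} obtain the optimal dependence of policy optimization on accuracy, up to logarithmic and horizon factors. Jia et al.~\cite{jia} show that, under coverage assumptions, outcome supervision matches process supervision up to polynomial factors in the horizon. Ren and Xie~\cite{ren} give upper and lower bounds with explicit horizon dependence for offline learning. These last three results concern learning a policy, and are complementary to ours.

\textbf{Sources of the techniques}: The form $B$ is the Dirichlet form of a weighted graph on responses. Theorem~\ref{thm:upper} samples its edges by their energy, in the spirit of effective-resistance sampling~\cite{spielman}. Theorem~\ref{thm:lower} is related to lower bounds for zeroth-order optimization~\cite{duchi}, and its part (b) is a Gaussian form of the van Trees argument~\cite{gill}. Geometric blocks and random levels come from multilevel Monte Carlo~\cite{giles,rhee}. Conditioning on a line of descent, as in Lemma~\ref{lem:tree}(b), is standard for branching processes~\cite{lyons}. The sampler in Algorithm~\ref{alg:fopg} is a Doob transform.

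\end{document}
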